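\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{\theta_{\rm mem}}
\newcommand{\nr}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Provable Grokking in Polylogarithmic Time\\ with Unstable Learning Rate Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model trained with small weight decay $\la$ can fit its data quickly and then need order $1/\la$ iterations to generalize. This delay is called grokking. We prove that the learning rate schedule alone can shorten it exponentially. For any smooth model with squared loss, one unstable step every $O(\log(1/\la))$ iterations reproduces the slow training path in $O(\log(1/\la))$ iterations, provided that the Jacobian has full rank along the path. No convexity is needed, and the batch size can be one. Exact generalization can force the path into a singularity, where Hessian eigenvalues cross the spectral gap. We show that nested cycles handle conical singularities in polylogarithmic time. For overparameterized matrix sensing and quadratic networks, gradient descent thus moves from any full-rank memorizing solution to recovery error $O(\la)$ in $O(\log^3(1/\la))$ iterations. Every stable schedule needs $\Omega(1/\la)$.
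\end{abstract}

\begin{IEEEkeywords}
Gradient methods, cyclical learning rates, nonconvex optimization, weight decay, grokking
\end{IEEEkeywords}

\section{Introduction}

Let $F:\R^p\to\R^n$ be a $C^3$ map that lists the predictions of a model on $n$ training inputs. Given labels $y$, write $r(\theta)=F(\theta)-y$. We minimize
\[
f_\la(\theta)=\tfrac12\nr{r(\theta)}^2+\tfrac{\la}{2}\nr{\theta}^2
\]
by the iterations
\begin{equation}\label{sgd}
\theta_{t+1}=\theta_t-\eta_t\big(J(\theta_t)^\top D_t\,r(\theta_t)+\la\theta_t\big).
\end{equation}
Here $J$ is the Jacobian of $F$. The diagonal matrix $D_t$ equals $n/B$ on a fresh uniformly random batch of size $B$ and zero elsewhere, so $B=n$ gives gradient descent (GD).

Call $\theta$ \emph{regular} if the kernel $K=JJ^\top$ is invertible there. At regular points define
\[
\sigma=\sqrt{\la_{\min}(K)},\qquad \nu=K^{-1}J\theta,\qquad v=\theta-J^\top\nu .
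\]
Thus $v$ is the projection of $\theta$ onto $\ker J$. For small $\la$, training has two phases. A fast phase approaches a point $\tm$ of the interpolation set $\Mc=\{r=0\}$, which may only memorize the data. A slow phase then decreases the norm along $\Mc$, following
\begin{equation}\label{flow}
\phi'(s)=-v(\phi(s)),\qquad \phi(0)=\tm ,
\end{equation}
on the clock $s_t=\la\sum_{u<t}\eta_u$. This description was proved for gradient flow in \cite{boursier}. Stability bounds $\eta_t$ by a constant, so any improvement in test error along $\phi$ takes order $1/\la$ iterations. This is a standard explanation of grokking \cite{power,omnigrok,lyu}. Recent work quantifies the delay and its dependence on the learning rate and momentum \cite{xu,kim,pracher}.

Near a regular point of $\Mc$, the Hessian of $f_\la$ has $n$ eigenvalues of order one, while the others are of order $\la$ once the residual has settled. Oymak \cite{oymak}, seeking to explain the super-convergence seen in \cite{smith}, showed that a cyclical learning rate with one unstable step exploits such a bimodal spectrum. That result covers ridge regression. Its nonlinear version requires strong convexity and a fixed subspace across which the Hessian coupling is below the strong convexity constant. Here $f_\la$ is nonconvex, and the tangent space of $\Mc$ can turn by an angle of order one. Minibatches, nonconvexity, richer spectra and the effect on generalization were all left open in \cite{oymak}. We address these four questions for the slow phase.

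Alternating long and short steps is the idea of projective integration for stiff equations \cite{gear}. Kelner et al.\ \cite{kelner} introduced nested cycles for orthogonally separable convex functions, and our second schedule has their shape. Cyclical momentum is analyzed in \cite{goujaud} for quadratics and near a minimizer. The closest nonconvex result is \cite{davis}, which interlaces short steps with Polyak steps to get local, nearly linear convergence under fourth-order growth. For regularized logistic regression, a large constant step gives $\tilde O(\la^{-1/2})$ iterations \cite{wu}. Experiments link grokking to recurring loss spikes \cite{slingshot} and accelerate it by filtering gradients \cite{grokfast}. We know of no earlier polylogarithmic bound on the delay for \eqref{sgd} with a nonlinear model.

We begin with the schedule of \cite{oymak}, with its long step scaled to the weight decay.

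\begin{definition}[Two-valued cycle]\label{two}
Given $\eta,h>0$ and a period $T$, let $\eta_t=h/\la$ when $T$ divides $t+1$, and $\eta_t=\eta$ otherwise.
\end{definition}

Unless called absolute, constants may depend on the model, the data and $\tm$. They never depend on $\la$ or on the accuracy $\eps$.

\begin{theorem}[Regular paths]\label{thm1}
Let $\tm\in\Mc$, and suppose that the solution of \eqref{flow} is regular on $[0,S]$. For every sufficiently small $\eta>0$ there is a constant $C$ with the following property. Let $\la\le1/2$, $\la\eta\le h\le1$ and $T\ge C\log(1/\la)$. Run \eqref{sgd} with Definition~\ref{two} and any batch size. Then, for $0<\eps\le1$,
\[
\mathbb{P}\Big(\max_{t:\,s_t\le S}\nr{\theta_t-\phi(s_t)}>\eps\Big)\le C\,\frac{\nr{\theta_0-\tm}^2+h}{\eps^2}.
\]
The clock passes $S$ within $T(S/h+1)$ iterations.
\end{theorem}

\noindent\textbf{Interpretation.} The choice $h=\la\eta$ is a constant learning rate, and it takes order $1/\la$ iterations. A small constant $h$ follows the same path in $O(\log(1/\la))$ iterations. Hence any continuous test error traces nearly the same curve, exponentially sooner. Single samples suffice because, before a long step, the sampling noise has size $O(\la)$ and is orthogonal to $\ker J$.

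Regularity is a mild condition. If $F$ is $C^\infty$, Sard's theorem shows that all of $\Mc$ is regular for almost every $y$. Since $\nr{\phi}$ decreases, every $S$ is then allowed. The fast phase also costs little. If unregularized GD converges to $\tm$, then by continuity in $\la$ a fixed number of its steps, run with small weight decay, provides a suitable $\theta_0$.

\vspace{3pt}
\noindent\textbf{Instability is necessary.} The next statement shows that stable steps cannot give this speedup. It also shows that the logarithm is unavoidable for schedules that do not use the exact curvature.

\begin{proposition}\label{lower}
(a) Let $\tm\in\Mc$ be regular and fix $\bar\eta<2/\nr{K(\tm)}$. There are $c,C>0$ such that GD with any steps $\eta_t\in[0,\bar\eta]$ obeys
\[
\nr{\theta_t-\tm}\le C(\nr{\theta_0-\tm}+\la t)
\]
as long as $\nr{\theta_0-\tm}+\la t\le c$.

(b) Let $F(\theta)=\sqrt a\,\theta^{(1)}$ on $\R^2$, $y=0$, $\theta_0=(1,1)$ and $\la\le1/4$. If one schedule gives $\nr{\theta_t}\le1/2$ for all $a\in[1,2]$, then $t\ge c\log(1/\la)$ for an absolute $c>0$.
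\end{proposition}

\section{Extension to Singular Solutions}

Labels produced by a simple teacher are not generic. A student that matches the teacher may have fewer than $n$ active parameters, which makes $K$ singular. As $\phi$ approaches such a point, some Hessian eigenvalues fall from order one to order $\la$, and the constant in Theorem~\ref{thm1} blows up. We assign these eigenvalues their own step sizes.

\begin{definition}[Nested cycle]\label{nested}
Split the eigenvalues of $K$ at the current iterate into groups with largest elements $a_1>\dots>a_m>\la$. Require, for some $\kappa\ge1$, that group $j$ lies in $[a_j/\kappa,a_j]$ and that $a_{j+1}\le a_j/(8\kappa)$. Put $T_j=\lceil4\kappa\log(a_j/\la)\rceil$. Let $\Cc_0$ be the empty list of step sizes, and let
\[
\Cc_j=\underbrace{(\Cc_{j-1},1/a_j),\dots,(\Cc_{j-1},1/a_j)}_{T_j\ \text{times}},\ \Cc_{j-1}.
\]
One cycle is the list $(\Cc_m,\,h/\la,\,\Cc_m)$.
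\end{definition}

Suppose the eigenvalues are covered by $m$ intervals, each with endpoint ratio at most $\kappa_0$. Then such a grouping exists with at most $m$ groups and $\kappa\le(8\kappa_0)^{2^m}$. To find it, group greedily from the top with $\kappa=\kappa_0$. Whenever two neighbors violate the separation, merge them and replace $\kappa$ by $8\kappa^2$. We always use this grouping.

\begin{definition}[Conical minimum]\label{conical}
Let $\Sc\subset\Mc$ be a compact set on which $\nr\theta=R$, and let $\Gamma(\theta)=(\nr\theta^2-R^2)/2$. We call $\Sc$ a conical minimum with $m$ scales if there are $C_0,\kappa_0\ge1$ such that the following holds at every $\theta\in\Mc\setminus\Sc$ near $\Sc$. The point $\theta$ is regular,
\begin{equation}\label{cone}
\begin{aligned}
\dist(\theta,\Sc)^2&\le C_0\Gamma,&\quad \Gamma&\le C_0\nr v^2,\\
\nr v&\le C_0\sigma,&\quad \nr\nu&\le C_0,
\end{aligned}
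\end{equation}
and the eigenvalues of $K$ are covered by $m$ intervals of ratio at most $\kappa_0$.
\end{definition}

The last requirement always holds with $m=n$. A regular, nondegenerate local minimum of the norm on $\Mc$ is conical with $m=1$. The definition also lets $\sigma$ vanish in proportion to the distance from $\Sc$, as it does at the tip of a quadratic cone.

\begin{theorem}[Singular limits]\label{thm2}
Let $\tm\in\Mc$ be regular. Suppose that the regular solution of \eqref{flow} comes arbitrarily close to a conical minimum $\Sc$ with $m$ scales. There are $c,C>0$ such that the following holds for $\la\le c$ and $\nr{\theta_0-\tm}\le c$. Run GD with a bounded number of two-valued cycles and then with nested cycles, using suitable constants $\eta,h$. For every $\eps\in[C\la,1/2]$, it reaches a point with $\dist(\theta,\Sc)^2\le\eps$ and $\nr{r(\theta)}\le C\la$ within
\begin{equation}\label{count}
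\boxed{C\log^m(1/\la)\log(1/\eps)}
\end{equation}
iterations.
\end{theorem}

We verify the hypotheses globally in two models. The parameter is $Y\in\R^{d\times d}$, and
\[
F_i(Y)=\tfrac12\ip{A_i}{YY^\top},\qquad y_i=\tfrac12\ip{A_i}{W_\star},
\]
where $W_\star\succeq0$ has rank $1\le k<d$ and $\nr{W_\star}_F\le1$. In \emph{matrix sensing}, the $A_i$ are independent standard Gaussian vectors in the space of symmetric matrices. In the \emph{quadratic network}, $A_i=x_ix_i^\top-I$ with independent $x_i\sim N(0,I)$. This is a two-layer network with $d$ centered quadratic neurons. In both cases the test error is proportional to $\nr{YY^\top-W_\star}_F^2$.

\begin{theorem}[From memorization to recovery]\label{thm3}
There are absolute constants $C_1,c_1>0$ such that, if $n\ge C_1dk$, the following holds with probability at least $1-C_1e^{-c_1d}$.

(a) In either model, Theorem~\ref{thm2} applies to every invertible interpolator $Y_{\rm mem}$, with $\Sc=\{Y:YY^\top=W_\star\}$ and $m=2$. For $\eps\in[C\la,1/2]$, GD reaches $\nr{YY^\top-W_\star}_F\le\eps$ within $C\log^2(1/\la)\log(1/\eps)$ iterations.

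(b) In matrix sensing with $n\le c_1d^{3/2}$, unregularized GD from $Y_0=I$ with a small constant step converges to an invertible interpolator whose error is at least $\sqrt{d-k}/4$. Hence, for small $\la$, the bound in (a) also holds from $Y_0=I$.
\end{theorem}

\noindent\textbf{Interpretation.} In case (b), GD first memorizes. By Proposition~\ref{lower}, every stable continuation keeps a large test error for $\Omega(1/\la)$ iterations. Unstable cycles reach error $O(\la)$ in $O(\log^3(1/\la))$ iterations. No stationary point of $f_\la$ has a smaller order of error, since a nonzero one satisfies $\nr{\sum_ir_iA_i}\ge\la$. The target is singular, because $K$ has rank at most $dk<n$ on $\Sc$. The three step sizes are of order $1$, the inverse of the current error, and $1/\la$.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm1}}

As in \cite{li}, we follow a projection of the iterate toward $\Mc$. One Newton step, $\psi(\theta)=\theta-J^\top K^{-1}r$, is enough. Choose $\rho>0$ so that $\sigma\ge\sigma_0>0$ on the closed $2\rho$-neighborhood of $\phi([0,S])$. There $\psi$ and $v$ have two bounded derivatives. Put $d_0=\nr{\theta_0-\tm}$. By enlarging $C$, we may assume $d_0,\eps\le\rho$.

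Write $r_t=r(\theta_t)$ and $w_t=\eta_t(\nr{r_t}+\la)$. In this neighborhood $\nr{\theta_{t+1}-\theta_t}\le Cw_t$. Let $t_S$ be the last index with $s_t\le S$. Let $\tau$ be the first $t\le t_S$ at which $\nr{\theta_t-\phi(s_t)}>\eps$ or $w_t>c\eps$, and let $\tau=\infty$ if there is none. For small $c$, each step with $t<\tau$ stays within $2\rho$ of $\phi(s_t)$.

\noindent\textbf{The residual.} For a short step with $t<\tau$, Taylor expansion and $\E D_t=I$ give
\begin{align*}
\E_t\nr{r_{t+1}}^2&\le(1-2\eta\sigma_0^2)\nr{r_t}^2+C\eta\la\nr{r_t}+Cw_t^2\\
&\le(1-\eta\sigma_0^2)\nr{r_t}^2+C\eta\la^2
\end{align*}
when $\eta$ is small. From now on constants may depend on $\eta$. Let $\mu_t=\E[\nr{r_t}^2\mathbf 1_{\tau\ge t}]$, which is bounded. Since $T\ge C\log(1/\la)$,
\begin{equation}\label{settle}
\mu_t\le C\la^2\quad\text{just before each long step.}
\end{equation}
For that step $\E[w_t^2\mathbf 1_{\tau\ge t}]\le Ch^2$, and so $\mu_{t+1}\le Ch^2$. The following short steps reduce this geometrically to $O(\la^2)$.

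Up to $t_S$ there are at most $S/h+1$ long steps and $S/(\la\eta)+1$ short ones. Set $\xi_t=\nr{r_t}^2+w_t^2$ and $\Xi=\sum_{t\le\min(\tau,t_S)}\xi_t$. Summing and using $\la\le h/\eta$,
\begin{equation}\label{energy}
\E\,\Xi\le C(d_0^2+h).
\end{equation}

\noindent\textbf{The motion along $\Mc$.} Let $P$ project onto $\ker J$. Then $D\psi=P+O(\nr r)$ and $PJ^\top=0$. For $t<\tau$ and every batch, it follows that
\[
\psi(\theta_{t+1})=\psi(\theta_t)-\la\eta_tv(\theta_t)+O(\xi_t).
\]
For $t<t_S$ we also have $\phi(s_{t+1})=\phi(s_t)-\la\eta_tv(\phi(s_t))+O(\xi_t)$, because $\la\eta_t\le w_t$. Moreover $\nr{\psi(\theta_t)-\theta_t}\le C\nr{r_t}$. Thus $e_t=\nr{\psi(\theta_t)-\phi(s_t)}$ satisfies
\[
e_{t+1}\le(1+C\la\eta_t)e_t+C\xi_t .
\]
Gr\"onwall's inequality yields
\[
\nr{\theta_t-\phi(s_t)}+w_t\le C(d_0+\Xi+\sqrt\Xi),\quad t\le\min(\tau,t_S).
\]
Hence $\tau\le t_S$ forces $d_0^2+\Xi\ge c\eps^2$. Markov's inequality and \eqref{energy} finish the proof. \hfill$\blacksquare$

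\subsection{Proof of Proposition \ref{lower}}

(a) In a small ball around $\tm$ we have $\nr{I-\eta_tK}\le1-2c\eta_t$. If the ball and $\la$ are small, the Taylor remainder can be absorbed, so
\[
\nr{r_{t+1}}\le(1-c\eta_t)\nr{r_t}+C\eta_t\la .
\]
Summation gives $\sum_{u<t}\eta_u(\nr{r_u}+\la)\le C(\nr{r_0}+\la t)$. This bounds the distance traveled and, by induction, keeps the iterates in the ball.

(b) With $q(z)=\prod_{u<t}(1-\eta_uz)$, we have $\theta_t=(q(a+\la),q(\la))$. Since $|q|\le1/2$ on $[1+\la,2+\la]$, Bernstein's growth inequality gives $|q|\le C^t$ on the disk $|z|\le2$. Cauchy's estimate then gives $1/2\le|q(0)-q(\la)|\le\la C^t$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}

Within distance $O(h\sigma)$ of a regular point, the nonlinearity acts as a \emph{relative} gradient error of size $O(h)$, however small $\sigma$ is. We first show that a nested cycle tolerates a relative error that does not depend on the gaps between the groups.

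Let $H\succeq0$ have its nonzero eigenvalues grouped as in Definition~\ref{nested}, with spectral projections $\Pi_j$. Fix $b>0$. For $g$ in the range of $H$, define
\[
x_j=\nr{\Pi_jg},\qquad G=b+\sum_{j\le m}x_j,\qquad V=\sum_{j\le m}\frac{x_j}{a_j}.
\]

\begin{lemma}\label{robust}
Let $\delta=(32m\kappa)^{-m-1}$ and $a_m\ge2\la/\delta$. Let $(\eta_u)$ be one nested cycle, and assume $D:=V_0+b\sum_u\eta_u\le b/\la$. If
\begin{equation}\label{inexact}
g_{u+1}=g_u-\eta_uH(g_u+e_u),\qquad\nr{e_u}\le\delta G_u,
\end{equation}
holds for $u<t$, then $\sum_{u\le t}\eta_uG_u\le6\kappa D$. If it holds throughout the cycle, then $G\le2b$ at the end.
\end{lemma}

\begin{IEEEproof}
Give the step $1/a_i$ level $i$, and the step $h/\la$ level $m+1$. Put $\gamma_l=(32m\kappa)^{l-m-1}$, so that $\gamma_0=\delta$ and $\gamma_{m+1}=1$. Call a step of level $i$ \emph{safe} if it starts with $x_j\le\gamma_jG$ for all $j<i$. We show by induction on time that all steps are safe.

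Consider a safe step of level $i$ and size $\eta$. It increases $x_j/a_j$ by at most $\eta(\delta G-x_j/\kappa)$ if $j\ge i$, and by at most $\eta(\delta G+x_j)$ if $j<i$. Define $X^l=\sum_{j\le l}x_j$ and $V^l=\sum_{j\le l}x_j/a_j$. Since $3m\gamma_{i-1}\le\gamma_i/(8\kappa)$, the increment of $V^l$ obeys
\begin{equation}\label{drift}
\Delta V^l\le-\frac\eta\kappa\Big(X^l-\frac{\gamma_i}8G\Big).
\end{equation}
Take $l=m$, for which $X^m=G-b$. If all steps before $t$ are safe, summing gives
\begin{equation}\label{budget}
V_t+\frac1{2\kappa}\sum_{u<t}\eta_uG_u\le D.
\end{equation}

Now consider a completed block $\Cc_l$ of safe steps. Its levels are at most $l$. Put $Z=G-X^l\ge b$. For $l<m$, each step has
\[
\Delta Z\ge-\eta a_{l+1}(Z+m\delta G)\ge-\frac{\eta a_l}{4\kappa}G .
\]
For $l=m$, $Z$ is constant. Let $U=a_lV^l-\gamma_lZ/2$. Using \eqref{drift} and $X^l\ge a_lV^l$,
\[
\Delta U\le-\frac{\eta a_l}\kappa\Big(X^l-\frac{\gamma_l}4(X^l+Z)\Big)\le-\frac{\eta a_l}{2\kappa}U.
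\]
By \eqref{budget}, the block starts with $U\le a_lb/\la$. It contains $T_l$ steps with $\eta a_l=1$, so it ends with
\[
U\le e^{-T_l/(2\kappa)}a_lb/\la\le b\la/a_l\le\gamma_lb/2 .
\]
At that time $x_l\le a_lV^l\le\gamma_lG$.

A step of level $i$ immediately follows a block $\Cc_{i-1}$, and blocks $\Cc_{i-2},\dots,\Cc_1$ end at the same time. So the step is safe, which closes the induction.

Safety gives $G\le2(b+\sum_{j\ge i}x_j)$. Therefore $\eta_tG_t\le2(\eta_tb+V_t)\le4D$, and adding \eqref{budget} proves the first claim. The cycle ends with $\Cc_m$, where $G-b\le m\gamma_mG\le G/2$. This proves the second.
\end{IEEEproof}

We also use a standard fact. On a bounded set, if $\nr{r(\theta)}\le c\,\sigma(\theta)^2$ at a regular point, then
\begin{equation}\label{newton}
\dist(\theta,\Mc)\le2\nr{r(\theta)}/\sigma(\theta).
\end{equation}
Indeed, $z\mapsto z-J(\theta)^+r(z)$ is a contraction of the ball of that radius around $\theta$.

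\noindent\textbf{One cycle.} We choose $h$ small and then $C_*$ large. The $O(\cdot)$ terms below are uniform in $\la$, $h$ and $C_*$. Suppose that a cycle starts at a point, relabeled $\theta_0$, for which some $\bar\theta\in\Mc$ near $\Sc$ satisfies
\begin{equation}\label{inv}
\nr{\theta_0-\bar\theta}\le\sqrt\la,\qquad\Gamma(\bar\theta)\ge C_*\la .
\end{equation}
Let $\sigma,\nu,v$ denote the values at $\bar\theta$. Put
\[
\rho=h\nr v,\quad b=\la\nr v,\quad J_0=J(\theta_0),\quad H=J_0^\top J_0 .
\]
By \eqref{cone}, $\nr v^2$ and $\sigma^2$ are at least $C_*\la/C_0^3$. For large $C_*$ we thus have $\sqrt\la\le h\rho$ and $\nr{J_0-J(\bar\theta)}\le\sigma/2$. So the nonzero eigenvalues of $H$ are at least $\sigma^2/4$ and are covered by $m$ intervals of ratio $9\kappa_0$. The cycle has at most $m$ groups, with $\kappa\le\bar\kappa:=(72\kappa_0)^{2^m}$.

The steps of level $l$ advance the clock by at most $2(T_l+1)^m\la/a_l$, which tends to zero as $a_l/\la\to\infty$. For large $C_*$, therefore, $a_l\ge2\la/\delta$ for all $l$, and
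\begin{equation}\label{time}
h\le\la\textstyle\sum_u\eta_u\le2h .
\end{equation}

Let $\mathcal B$ be the ball of radius $40\bar\kappa\rho$ around $\bar\theta$. On $\mathcal B$ we can factor
\[
J(\theta)=J_0A(\theta),\qquad A(\theta)=I+J_0^+(J(\theta)-J_0).
\]
Since $\rho\le C_0h\sigma$, we have $\nr{A(\theta)-I}=O(h)$. Define $g=J_0^\top(r(\theta)+\la\nu)$. As $\nu$ is bounded,
\begin{equation}\label{grad}
\begin{aligned}
\nabla f_\la(\theta)&=A(\theta)^\top g+\la(\theta-J(\theta)^\top\nu)\\
&=g+\la v+O(hG).
\end{aligned}
\end{equation}
Also $A(\bar\theta)v\in\ker J_0$. Thus $v$ lies within $O(h\nr v)$ of $\ker H$.

For a step inside $\mathcal B$, we have $g_{u+1}-g_u=H\bar A(\theta_{u+1}-\theta_u)$, where $\bar A$ averages $A$ over the step. By \eqref{grad}, this has the form \eqref{inexact} with $e_u=O(hG_u)$. For small $h$, both $\nr{e_u}\le\delta G_u$ and $\nr{\nabla f_\la}\le2G$ hold.

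Similarly $g_0=H\bar A(\theta_0-\bar\theta)+\la J_0^\top\nu$, which gives
\[
V_0=O(\sqrt\la+\la/\sigma)=O(h\rho).
\]
With \eqref{time}, we get $D\le3\rho\le b/\la$ for small $h$. Suppose $\theta_0,\dots,\theta_t\in\mathcal B$. Lemma~\ref{robust} gives
\[
\nr{\theta_{t+1}-\theta_0}\le2\textstyle\sum_{u\le t}\eta_uG_u\le36\bar\kappa\rho ,
\]
so $\theta_{t+1}\in\mathcal B$. The whole cycle therefore stays in $\mathcal B$.

At its endpoint $\theta_+$ we have $\nr g\le2b$. Hence
\[
\nr{r(\theta_+)}\le\la\nr\nu+4\la\nr v/\sigma=O(\la).
\]
Since $\sigma(\theta_+)\ge\sigma/2$ and $C_*$ is large, \eqref{newton} provides $\bar\theta_+\in\Mc$ with $\nr{\theta_+-\bar\theta_+}=O(\la/\sigma)\le\sqrt\la$.

\noindent\textbf{Progress.} Because $g\perp\ker H$, we have $\ip vg=O(h\nr vG)$. Sum \eqref{grad} over the cycle, and use $\sum_u\eta_uG_u=O(\rho)$, \eqref{time} and $\sqrt\la\le h\rho$. The result is
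\[
\ip v{\bar\theta_+-\bar\theta}\le-h\nr v^2+O(h^2\nr v^2).
\]
The function $\Gamma-\nu^\top r$ equals $\Gamma$ on $\Mc$. It has gradient $v$ at $\bar\theta$ and a bounded Hessian. Since $\nr{\bar\theta_+-\bar\theta}=O(\rho)$, for small $h$ we obtain
\begin{equation}\label{progress}
\Gamma(\bar\theta_+)\le\Gamma(\bar\theta)-\tfrac h2\nr v^2\le\big(1-\tfrac h{2C_0}\big)\Gamma(\bar\theta).
\end{equation}

\noindent\textbf{Combining the stages.} Choose $S>0$ with $\phi(S)$ very close to $\Sc$. Apply Theorem~\ref{thm1} with full batches and $T=\lceil C\log(1/\la)\rceil$. Take $h$ and $\nr{\theta_0-\tm}$ small enough that its probability bound is below one. The run is deterministic, so $\tau=\infty$ in its proof.

Stop just before the last long step that starts at a clock value at most $S$. By \eqref{settle} and \eqref{newton}, the residual is $O(\la)$ and the iterate lies within $O(\la)\le\sqrt\la$ of a point $\bar\theta\in\Mc$ very close to $\Sc$. This stage takes $O(\log(1/\la))$ iterations.

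Now run nested cycles while $\Gamma(\bar\theta)>\eps/(4C_0)$. Condition \eqref{inv} holds because $\eps\ge C\la$. Each cycle moves $\bar\theta$ by $O(h)$ and decreases $\Gamma$. The first inequality of \eqref{cone} therefore keeps $\bar\theta$ in the neighborhood where \eqref{cone} applies. By \eqref{progress}, we stop after $O(\log(1/\eps))$ cycles, each of length $O(\log^m(1/\la))$. At that point $\dist(\theta,\Sc)^2\le2C_0\Gamma(\bar\theta)+2\la\le\eps$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm3}}

Write $\Ac\Delta=(\ip{A_i}\Delta)_i$ and $W=YY^\top$. Then
\[
J^\top z=(\Ac^*z)Y,\qquad z^\top Kz=\ip{(\Ac^*z)^2}W .
\]
Split each symmetric matrix as $\Delta=\Delta_\parallel+\Delta_\perp$, where $\Delta_\perp$ is its compression to $\ker W_\star$. The matrix $\Delta_\parallel$ has rank at most $2k$.

\noindent\textbf{An error bound.} Let $E$ be the set of symmetric $\Delta$ with $\nr\Delta_F=1$ and nuclear norm $\nr\Delta_*\le6\sqrt k$. Mendelson's small-ball inequality \cite[Prop.~5.1]{tropp} states that, for $\xi,u>0$ and with probability at least $1-e^{-u^2/2}$,
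\[
\inf_E\nr{\Ac\Delta}\ge\xi\sqrt n\,\inf_E\mathbb P(|\ip{A_1}\Delta|\ge2\xi)-2\omega-\xi u .
\]
Here $\omega=\E\sup_E\ip{n^{-1/2}\sum_i\epsilon_iA_i}\Delta$, with independent random signs $\epsilon_i$.

In both models $\ip{A_1}\Delta$ is a Gaussian polynomial of degree at most two and variance at least one. By the Paley--Zygmund inequality, the probability above is at least an absolute constant when $\xi=1/4$. Bernstein's inequality on a net of the unit sphere gives $\E\nr{\sum_i\epsilon_iA_i}\le C\sqrt{nd}$ for $n\ge d$, so $\omega\le C\sqrt{dk}$. Thus $\inf_E\nr{\Ac\Delta}\ge c\sqrt n$ with probability $1-e^{-cn}$.

For $W\succeq0$ and $\Delta=W-W_\star$, we have $\Delta_\perp\succeq0$. Hence
\[
\tr\Delta\ge\nr\Delta_*-2\nr{\Delta_\parallel}_*\ge\nr\Delta_*-3\sqrt k\nr\Delta_F .
\]
Treating the cases $\Delta/\nr\Delta_F\in E$ and $\Delta/\nr\Delta_F\notin E$ separately, we get
\begin{equation}\label{sharp}
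\nr\Delta_F\le\max\{\tr\Delta,\ C\nr{\Ac\Delta}\}.
\end{equation}
In particular, $0<\nr\Delta_F\le\tr\Delta=2\Gamma$ on $\Mc\setminus\Sc$.

\noindent\textbf{Generic regularity.} Suppose $\tr\Delta>0$ and $\Ac\Delta=0$. Then $\Ac\Delta$ has a surjective derivative with respect to the data. For sensing this holds because $\Delta\ne0$. For the network it holds because $x_i^\top\Delta x_i=\tr\Delta$ forces $\Delta x_i\ne0$.

The parametric transversality theorem says that a regular value of a smooth family of maps is a regular value of almost every member. Apply it to two parametrizations of $\Delta$, each restricted to $\tr\Delta>0$. Almost surely:
\begin{enumerate}
\item[(i)] Zero is a regular value of $Y\mapsto\Ac(YY^\top-W_\star)$. So all of $\Mc\setminus\Sc$ is regular.
\item[(ii)] Zero is a regular value of $(L,N)\mapsto\Ac(L+NN^\top)$, where $L$ is symmetric, $L_\perp=0$, $N\in\R^{d\times d}$ and $W_\star N=0$.
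\end{enumerate}

\noindent\textbf{The path approaches $\Sc$.} Suppose that it does not. Then it stays in a compact part of the analytic manifold $\Mc\setminus\Sc$ and exists for all $s$. By \L ojasiewicz's theorem, a relatively compact gradient trajectory of an analytic function converges \cite{loj}. Call the limit $Y_\infty$.

The flow reads $Y'=-Q(s)Y$ with $Q=I-\Ac^*\nu$. So $Y(s)$ remains invertible, $Q(s)\to Q_\infty$ and $Q_\infty Y_\infty=0$. We show that $Q_\infty\succeq0$, by an argument in the spirit of \cite{chizat}.

Otherwise, let $\Pi$ project onto the eigenvectors of $Q_\infty$ with negative eigenvalues, all at most $-\mu<0$. Take $s_0$ such that $\nr{Q(s)-Q_\infty}\le\mu/4$ for $s\ge s_0$. Put $z(s)=Y(s)Y(s_0)^{-1}z_0$, where $z_0=\Pi z_0\ne0$. While $q=\nr{\Pi z}^2-\nr{z-\Pi z}^2$ is positive,
\[
q'\ge2\mu\nr{\Pi z}^2-\tfrac\mu2\nr z^2\ge\mu q .
\]
So $q$ grows without bound, although $Y$ is bounded. Hence $Q_\infty\succeq0$.

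Let $W_\infty=Y_\infty Y_\infty^\top$. Since $\Ac(W_\infty-W_\star)=0$,
\[
\tr(W_\infty-W_\star)=\ip{Q_\infty}{W_\infty-W_\star}=-\ip{Q_\infty}{W_\star}\le0 .
\]
By \eqref{sharp}, $Y_\infty\in\Sc$, a contradiction.

\noindent\textbf{The minimum is conical.} Take $Y\in\Mc\setminus\Sc$ near $\Sc$. Polar decomposition and the Powers--St{\o}rmer inequality give
\[
\dist(Y,\Sc)^2\le\nr{W^{1/2}-W_\star^{1/2}}_F^2\le\nr{W-W_\star}_*=O(\Gamma).
\]
By \eqref{sharp}, $W_\star$ minimizes the trace among positive semidefinite interpolants. The point $Y_{\rm mem}$ gives a strictly feasible one. Semidefinite duality thus provides $\nu_\star$ with $Q_\star=I-\Ac^*\nu_\star\succeq0$ and $Q_\star W_\star=0$. On $\Mc$ we have $\ip{Q_\star}W=2\Gamma$, so $\nr{Q_\star Y}_F=O(\sqrt\Gamma)$. The vector $v$ is the projection of $Q_\star Y$ onto $\ker J$, and $\nu-\nu_\star=K^{-1}J(Q_\star Y)$. Therefore
\begin{equation}\label{upper}
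\nr v=O(\sqrt\Gamma),\qquad\nr{\nu-\nu_\star}=O(\sqrt\Gamma/\sigma).
\end{equation}

To get \eqref{cone}, it remains to show $\sigma^2\ge c\Gamma$ and $\nr v^2\ge c\Gamma$. Take any sequence in $\Mc\setminus\Sc$ with $W_l\to W_\star$. By \eqref{sharp}, a subsequence of $(W_l-W_\star)/\Gamma_l$ converges to some $\Delta$. It satisfies $\tr\Delta=2$, $\Ac\Delta=0$ and $\Delta_\perp\succeq0$.

For symmetric matrices $B_l\to B$, we claim
\begin{equation}\label{blow}
\ip{B_l^2}{W_l}=o(\Gamma_l)\ \Longrightarrow\ BW_\star=0,\ \ B\Delta_\perp=0 .
\end{equation}
The first conclusion follows by taking limits. For the second, $W_l$ dominates its Schur complement on $\ker W_\star$. That complement equals $\Gamma_l(\Delta_\perp+o(1))$, because the off-diagonal blocks of $W_l$ are $O(\Gamma_l)$. Hence $\ip{B^2}{\Delta_\perp}=0$.

Suppose $\sigma_l^2=o(\Gamma_l)$. Choose unit vectors $z_l$ with $z_l^\top K_lz_l=\sigma_l^2$, and pass to a limit $z$. Apply \eqref{blow} to $B_l=\Ac^*z_l$, and write $\Delta_\perp=NN^\top$. Then $\Ac^*z$ is supported on $\ker W_\star$ and annihilates $N$. So $z$ annihilates the derivative of the map in (ii) at $(\Delta_\parallel,N)$, which is impossible. Thus $\sigma^2\ge c\Gamma$, and $\nu$ is bounded by \eqref{upper}.

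Suppose $\nr{v_l}^2=o(\Gamma_l)$. Pass to a subsequence on which $B_l=I-\Ac^*\nu_l$ converges. Then \eqref{blow} gives $\ip B\Delta=0$, whereas $\ip B\Delta=\tr\Delta=2$. This proves \eqref{cone}.

Since $K$ is linear in $W$, it lies within $O(\Gamma)$ of its value on $\Sc$. Its eigenvalues therefore lie in $[c,C]\cup[c\Gamma,C\Gamma]$, and Theorem~\ref{thm2} applies with $m=2$. Finally, every $Y$ satisfies
\[
\tr(W-W_\star)=\ip{Q_\star}W+2\nu_\star^\top r=O\big(\dist(Y,\Sc)^2+\nr r\big).
\]
With \eqref{sharp}, this turns the conclusion of Theorem~\ref{thm2} into (a), after rescaling $\eps$.

\noindent\textbf{The fast phase.} For (b) we use a short-path argument of the kind in \cite{shortest}. Standard Gaussian bounds give, with absolute constants and probability $1-Ce^{-cd}$,
\[
\nr{\Ac^*z}_F\ge cd\nr z,\qquad\nr{\Ac^*z}\le C\sqrt n\nr z\quad\text{for all }z,
\]
and $\nr{r(I)}\le C\sqrt{nd}$. The first is the smallest singular value bound for a tall Gaussian matrix. The second follows by bounding $\nr{\Ac(uu^\top)}$ on a net of unit vectors $u$.

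Unregularized GD reads $Y_{t+1}=(I-\eta\Ac^*r_t)Y_t$. While the singular values of $Y_t$ lie in $[1/2,2]$, we have $K\succeq cd^2I$. For small $\eta$ this gives $\nr{r_{t+1}}\le(1-c\eta d^2)\nr{r_t}$, with $c$ absolute. Hence
\[
\sum_t\eta\nr{\Ac^*r_t}\le Cn/d^{3/2}\le1/4 .
\]
By induction the singular values never leave $[1/2,2]$, and $Y_t$ converges to an interpolator with $W\succeq I/4$. Compressing to $\ker W_\star$ gives $\nr{W-W_\star}_F\ge\sqrt{d-k}/4$. For small $\la$, a fixed number of these steps with weight decay ends as close to this interpolator as Theorem~\ref{thm2} requires. \hfill$\blacksquare$

\section{Conclusions}

The $1/\la$ delay of grokking comes from restricting the learning rate to its stable range. Weight decay creates the spectral gap that unstable cycles need. The speedup survives curvature of the interpolation set, single-sample gradients on regular paths, and conical singularities at exactly generalizing solutions. Neither the objective nor the update direction is changed.

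The results have limits. They are asymptotic in $\la$, and the dependence of their constants on the instance is not tracked. The nested schedule uses full batches and reads the kernel spectrum once per cycle. We do not know whether the power of the logarithm in \eqref{count} is optimal. ReLU activations, minibatches near a singularity, and singularities of higher order remain open.

\begin{thebibliography}{99}
\bibitem{boursier} E.~Boursier, S.~Pesme, and R.-A.~Dragomir, ``A theoretical framework for grokking: Interpolation followed by Riemannian norm minimisation,'' in \emph{NeurIPS}, 2025.
\bibitem{power} A.~Power, Y.~Burda, H.~Edwards, I.~Babuschkin, and V.~Misra, ``Grokking: Generalization beyond overfitting on small algorithmic datasets,'' arXiv:2201.02177, 2022.
\bibitem{omnigrok} Z.~Liu, E.~J.~Michaud, and M.~Tegmark, ``Omnigrok: Grokking beyond algorithmic data,'' in \emph{ICLR}, 2023.
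\bibitem{lyu} K.~Lyu, J.~Jin, Z.~Li, S.~S.~Du, J.~D.~Lee, and W.~Hu, ``Dichotomy of early and late phase implicit biases can provably induce grokking,'' in \emph{ICLR}, 2024.
\bibitem{xu} M.~Xu, G.~Vardi, and I.~Safran, ``To grok grokking: Provable grokking in ridge regression,'' arXiv:2601.19791, 2026.
\bibitem{kim} T.~Kim, ``Grokking on the weight-decay clock: A rate hierarchy from softly broken symmetries,'' arXiv:2607.23967, 2026.
\bibitem{pracher} L.~Pracher, P.~de~Jong, O.~Lieshaus, A.~Jeffares, and S.~Rulands, ``A spectral theory of grokking: Weight decay induces feature learning,'' arXiv:2609.26679, 2026.
\bibitem{oymak} S.~Oymak, ``Provable super-convergence with a large cyclical learning rate,'' arXiv:2102.10734, 2021.
\bibitem{smith} L.~N.~Smith and N.~Topin, ``Super-convergence: Very fast training of residual networks using large learning rates,'' arXiv:1708.07120, 2017.
\bibitem{gear} C.~W.~Gear and I.~G.~Kevrekidis, ``Projective methods for stiff differential equations: Problems with gaps in their eigenvalue spectrum,'' \emph{SIAM J. Sci. Comput.}, vol.~24, no.~4, 2003.
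\bibitem{kelner} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant, and H.~Yuan, ``Big-step-little-step: Efficient gradient methods for objectives with multiple scales,'' in \emph{COLT}, 2022.
\bibitem{goujaud} B.~Goujaud, D.~Scieur, A.~Dieuleveut, A.~Taylor, and F.~Pedregosa, ``Super-acceleration with cyclical step-sizes,'' in \emph{AISTATS}, 2022.
\bibitem{davis} D.~Davis, D.~Drusvyatskiy, and L.~Jiang, ``Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth,'' arXiv:2409.19791, 2024.
\bibitem{wu} J.~Wu, P.~Marion, and P.~Bartlett, ``Large stepsizes accelerate gradient descent for regularized logistic regression,'' in \emph{NeurIPS}, 2025.
\bibitem{slingshot} V.~Thilak, E.~Littwin, S.~Zhai, O.~Saremi, R.~Paiss, and J.~Susskind, ``The slingshot mechanism: An empirical study of adaptive optimizers and the grokking phenomenon,'' arXiv:2206.04817, 2022.
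\bibitem{grokfast} J.~Lee, B.~G.~Kang, K.~Kim, and K.~M.~Lee, ``Grokfast: Accelerated grokking by amplifying slow gradients,'' arXiv:2405.20233, 2024.
\bibitem{li} Z.~Li, T.~Wang, and S.~Arora, ``What happens after SGD reaches zero loss? A mathematical framework,'' in \emph{ICLR}, 2022.
\bibitem{tropp} J.~A.~Tropp, ``Convex recovery of a structured signal from independent random linear measurements,'' in \emph{Sampling Theory, a Renaissance}. Birkh\"auser, 2015.
\bibitem{loj} S.~\L ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' in \emph{Seminari di Geometria 1982--1983}. Univ. Bologna, 1984.
\bibitem{chizat} L.~Chizat and F.~Bach, ``On the global convergence of gradient descent for over-parameterized models using optimal transport,'' in \emph{NeurIPS}, 2018.
\bibitem{shortest} S.~Oymak and M.~Soltanolkotabi, ``Overparameterized nonlinear learning: Gradient descent takes the shortest path?'' in \emph{ICML}, 2019.
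\end{thebibliography}
\end{document}
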